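# Identifiability in matrix sparse factorization: sharp thresholds for iterative completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair of supports is identifiable if all factors $(X,Y)$ with exactly these supports are determined by $XY$, up to scaling. Zheng characterized this property by iterative rank 1 completion when the inner dimension is $r=2$, and conjectured that a partial form of completion works for every $r$. That form, now called closability, is known to be sufficient.

We determine when it is necessary, over the real or complex numbers, in terms of $r$, a bound $p$ on the number of nonzero entries per row of $X$, and a bound $q$ on the number per column of $Y$. The rank 1 supports are nonempty and of arbitrary size. For $1\le p\le q\le r$, closability characterizes identifiability on the whole class if, and only if, $(p-1)(q-1)\le3$, or $r\le3$, or $p=2$ and $r\le5$. For fixed $p,q$ and unbounded $r$, deciding identifiability takes polynomial time when $(p-1)(q-1)\le3$, and is coNP-hard otherwise.

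# Chapter 1. Introduction

## 1.1 Context and motivation

The product of an $n\times r$ matrix $X$ and an $r\times m$ matrix $Y$ is a sum of $r$ rank 1 contributions. Fixing the supports of $X$ and $Y$ confines each contribution to a known rectangle. Recovering the factors then means separating the contributions where these rectangles overlap.

Two deductions are always available. An entry of a contribution follows by subtraction once the other contributions are known at that position. It also follows from the other three entries of a $2\times2$ submatrix. The supports are *closable* if these deductions reach every entry.

## 1.2 Objective

We ask when these two deductions account for all cases of uniqueness. Overlap is measured by the number $p$ of rectangles that may meet a row and the number $q$ that may meet a column. The case $r=2$ has $p,q\le2$, so a result for bounded $p,q$ and arbitrary $r$ extends it directly.

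## 1.3 Related works

**Identifiability through completion.** Zheng [1, Theorem 4.1] proved that, for $r=2$, identifiability is equivalent to completing the two contributions one after the other. An example with $r=3$ shows that partial completions are needed in general. Whether they suffice is the conjecture of [1, Section 4.4.6] and the third open question of that report.

Zheng, Riccietti and Gribonval [2] formalized the process as closability and proved its sufficiency, building on the graph theory of rank 1 completion [3]. To our knowledge, these are the strongest published results on the question. We take from them the lifted formulation, the notion of closability and its sufficiency.

**Combinatorial and algebraic obstructions.** We describe a stalled completion by an analogue of the stopping sets of erasure decoding [4]. The difficulty is to turn this combinatorial object into two actual factorizations. Similar gaps between a zero pattern and its numerical realizations arise in minimum rank problems [5].

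**Complexity.** Le, Riccietti and Gribonval [6] proved that approximating a given matrix by factors with fixed supports is NP-hard. In our decision problem, the input consists of the supports alone.

## 1.4 Contributions

1. **A characterization for every inner dimension.** If $(p-1)(q-1)\le3$, identifiability is equivalent to closability. The main case is $(p,q)=(2,4)$. The equivalence extends to all supports that reach this range by a deletion rule (Theorem 3.1). These include all supports with $r\le3$, and all those with $p\le2$ and $r\le5$.

2. **The exact range of the conjecture.** There are identifiable, non-closable supports with $(r,p,q)=(4,3,3)$ and $(6,2,5)$. This settles the conjecture for every triple $(r,p,q)$ (Theorem 4.1).

3. **Optimality among efficient criteria.** For all fixed $p,q$ with $(p-1)(q-1)\ge4$, deciding identifiability is coNP-hard (Theorem 4.2).

## 1.5 Reading guidelines

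Chapter 2 sets up the framework. Chapter 3 proves the characterization, and Chapter 4 proves its sharpness. Results marked $(\star)$ are proved in Appendix A.

# Chapter 2. Framework for studying identifiability

## 2.1 Basic notations

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[r]=\{1,\dots,r\}$. A pair of supports $\hat S$ is given by its rank 1 supports $S_k=I_k\times J_k$, $k\in[r]$. Here $I_k$ is the support of column $k$ of $X$, and $J_k$ is the support of row $k$ of $Y$. These sets are always assumed nonempty.

The *type* of row $i$ is $A_i=\{k: i\in I_k\}$. The type of column $j$ is $B_j=\{k:j\in J_k\}$. The pair is *$(p,q)$-sparse* if $|A_i|\le p$ and $|B_j|\le q$ for all $i,j$. Transposition exchanges $p$ and $q$.

**Definition 2.1 (Identifiability).** The pair $\hat S$ is *identifiable* if, whenever $(X,Y)$ and $(X',Y')$ have exactly the supports $\hat S$ and $XY=X'Y'$, there is an invertible diagonal matrix $D$ with $X'=XD$ and $Y'=D^{-1}Y$.

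This is the global fixed-support identifiability up to scaling of [1, Definition 4.3].

## 2.2 Admissible matrices

A matrix indexed by $I\times J$ is *admissible* if it is the difference of two rank 1 matrices without zero entries. A *solution* for $\hat S$ is a tuple $(M_k)$, with $M_k$ admissible on $S_k$, such that $\sum_kM_k=0$ after extension by zero.

Two pairs of factors differ by a scaling exactly when their rank 1 contributions agree. Hence $\hat S$ is identifiable if, and only if, its only solution is zero [1, Proposition 4.2].

**Lemma 2.1.**

1. A matrix $M$ is admissible if, and only if, $M(i,j)=\det(u_i,v_j)$ for some nonzero vectors $u_i,v_j\in\mathbb K^2$.
2. An admissible matrix has rank at most 2. Two of its columns that vanish in a common row differ by a nonzero scalar factor. In particular, no $2\times2$ submatrix has exactly one nonzero entry.
3. If an admissible matrix has a zero row, then its rank is at most 1, and each row is zero or nowhere zero.
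4. The zero matrix is admissible. So is a rank 1 matrix, unless it has both a zero row and a zero column. So is a rank 2 matrix with neither.

Assertions 2 and 3 also hold with rows and columns exchanged.

*Proof.* We have $x_iy_j-x'_iy'_j=\det((x_i,x'_i),(y'_j,y_j))$. Conversely, given finitely many nonzero vectors, some change of coordinates of determinant 1 makes all their coordinates nonzero. This proves 1.

If $M(i,j)=M(i,j')=0$, then $v_j$ and $v_{j'}$ are both parallel to $u_i$. This gives 2, and 3 follows.

For 4, equal vectors give the zero matrix. If $M=xy^T$ with $x$ nowhere zero, take $u_i=(x_i,0)$ and $v_j=(1,y_j)$. The other rank 1 case is symmetric. In rank 2, a rank factorization supplies nonzero vectors; this case is also [1, Proposition A.2]. ∎

## 2.3 Closability and stopping systems

Start with all cells of all $S_k$ unmarked, and apply two rules for as long as possible:

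- mark a cell in $S_k$ if it is marked in every other support containing it;
- mark a cell in $S_k$ if the other three cells of some $2\times2$ subrectangle containing it are marked in $S_k$.

Iterating the second rule completes the connected components of the bipartite graph of marked cells. Following [2], the pair is *closable* if every cell of every $S_k$ ends up marked. This can be tested in polynomial time.

**Definition 2.2 (Stopping system).** A *stopping system* is a tuple of sets $U_k\subseteq S_k$ such that:

- **(S1)** no cell belongs to exactly one of the $U_k$;
- **(S2)** no $2\times2$ subrectangle of $S_k$ contains exactly one cell of $U_k$.

It is *nonempty* if some $U_k$ is nonempty.

**Lemma 2.2.** A pair is closable if, and only if, it has no nonempty stopping system. A closable pair is identifiable.

*Proof.* The cells left unmarked form a stopping system. Conversely, by (S1) and (S2), neither rule can mark a first cell of a stopping system. Finally, the supports of the matrices in a solution form a stopping system, by Lemma 2.1(2). ∎

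We call a pair *tight* if it is either closable or not identifiable. For a tight pair, closability and identifiability are therefore equivalent. The pair with $r=0$ is tight.

# Chapter 3. Closability as a necessary condition

## 3.1 Removing rows and columns

**Definition 3.1 (Removable column).** Column $j$ is *removable* if every $k\in B_j$ with $J_k\ne\{j\}$ belongs to some $B_{j'}\subseteq B_j$ with $j'\neq j$. When we delete column $j$, we also discard the indices $k$ with $J_k=\{j\}$. Removable rows are defined symmetrically.

For example, a column is removable if its type is empty, is repeated, or equals $[r]$.

**Lemma 3.1.** If deleting a removable row or column from $\hat S$ gives a tight pair, then $\hat S$ is tight.

*Proof.* Let column $j$ be removable, and let $(U_k)$ be a nonempty stopping system of $\hat S$. We construct a nonzero solution.

Suppose first that every $U_k$ lies in column $j$. By (S1), there are matrices $M_k$ with supports exactly $U_k$ and with sum zero. A nonzero $M_k$ has rank 1. It has no zero column if $|J_k|=1$, and no zero row otherwise, by (S2). Thus it is admissible.

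Otherwise, the restriction of $(U_k)$ to the remaining columns is a nonempty stopping system. The smaller pair then has a nonzero solution $M_k(i,j')=\det(u_{ik},v_{j'k})$. Set $M_k=0$ for the discarded indices. For each remaining $k\in B_j$, put
$$v_{jk}=\sum_{j'\ne j,\ k\in B_{j'}\subseteq B_j}t_{j'}\,v_{j'k}.$$
Each sum is nonempty, so generic scalars $t_{j'}$ make all these vectors nonzero. The extended matrices are admissible. In each of them, column $j$ is the same linear combination of the old columns, so their sum is still zero. ∎

## 3.2 Graph representation of (2,4)-sparse supports

In this section, $\hat S$ is $(2,4)$-sparse, its row types are distinct and nonempty, and so are its column types.

Regard a row of type $\{k,l\}$ as an edge $kl$ of a graph on $[r]$, and a row of type $\{k\}$ as a loop. Then $I_k$ consists of the edges at $k$, and the loop if there is one. Identify each column with its type $B$, a set of at most four vertices.

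By (S1), a stopping system selects for each column $B$ a set $E_B$ of non-loop edges with both ends in $B$. For $k\in B$, write
$$D_k(B)=I_k\cap E_B,\qquad Z_k(B)=I_k\setminus E_B .$$
Condition (S2) becomes:
$$\text{for each }k,\text{ the sets }Z_k(B),\ B\ni k,\text{ are pairwise equal or disjoint.}\tag{3.1}$$

We call $D_k(B)$ the *trace* of $B$ at $k$. A trace has at most three edges, and a trace with three edges determines $B$. Two edges are *twins* if they belong to exactly the same sets $E_B$. By (3.1), two edges in a common $Z_k(B)$ are twins.

We will assign one vector to each trace. The rank bound then matters only at vertices with at least three distinct traces, which we call *constrained*.

**Lemma 3.2.** A constrained vertex $k$ has no loop, has $2\le|I_k|\le4$, and satisfies one of the following.

1. No two edges at $k$ are twins, and every $Z_k(B)$ has at most one element.
2. $I_k=\{a,b,c\}$, the only twins are $b,c$, and the traces are $\{a\},\{b,c\},\{a,b,c\}$.
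3. $I_k=\{a,a',b,c\}$, the only twins are $b,c$, and the traces are $\{a,a'\},\{a,b,c\},\{a',b,c\}$.

*Proof.* Put $d=|I_k|$. There are at least three distinct, pairwise disjoint sets $Z_k(B)$. A loop would belong to all of them, so there is none. Each has at least $d-3$ elements, so $3(d-3)\le d$ and $d\le4$.

Each of these sets is empty or a single class of twins. There are therefore at least two classes. When $d=4$ there are at least three, because no $Z_k(B)$ is empty. This leaves the three listed cases. ∎

A graph on at most four vertices is, apart from isolated vertices, one of the following:

- a forest or a cycle;
- a *paw*, that is, a triangle with a pendant edge;
- a *diamond*, that is, two triangles sharing an edge;
- the complete graph $K_4$.

The degree 3 vertices of a paw or diamond are its *centres*. A triangle is *solid* if it is contained in some $E_B$ and its three edges are twins.

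**Lemma 3.3.** $(\star)$ If $\hat S$ is not closable, it has a nonempty stopping system with the following properties for every column $B$.

1. If $E_B$ is $K_4$, no vertex of $B$ is constrained.
2. If $E_B$ is a paw, its triangle is solid, or its pendant edge is a twin of another edge of the paw at the centre.
3. If $E_B$ is a diamond, one of its triangles is solid.

*Proof sketch.* Maximize the number of solid triangles. If a property fails, a local change creates another solid triangle and destroys none.

## 3.3 Characterization with closability

**Proposition 3.1.** $(\star)$ Every $(2,4)$-sparse pair is tight.

*Proof sketch.* We realize the stopping system of Lemma 3.3 as the support of a solution. Each column is built from flows on $E_B$. The lemma allows these flows to be chosen within one plane at each vertex.

**Theorem 3.1.** Suppose that $\hat S$ is $(p,q)$-sparse for some $p,q\geq1$ with $(p-1)(q-1)\le3$, or becomes so after successive deletions of removable rows and columns. Then $\hat S$ is identifiable if, and only if, it is closable.

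*Proof.* By Lemma 3.1, it suffices to show that the sparse pair is tight. Up to transposition, either $p=1$, or $p=2$ and $q\le4$. In the first case the rank 1 supports are disjoint, so the pair is closable. The second case is Proposition 3.1. ∎

## 3.4 Examples of application

**Corollary 3.1.** Identifiability is equivalent to closability in each of the following cases:

1. $r\le3$;
2. $r\le5$, and every row type has at most two elements;
3. any two column types are nested or disjoint.

*Proof.* In case 1, a type of size 3 is the whole index set. Deleting such rows and columns one at a time leaves a $(2,2)$-sparse pair. In case 2, deleting the columns with types of size 5 similarly leaves a $(2,4)$-sparse pair. In case 3, a column of maximal type is always removable, so all columns can be deleted. ∎

Case 3 includes a full triangular right support combined with an arbitrary left support.

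# Chapter 4. Sharpness results

## 4.1 Two counter-examples

**Proposition 4.1.** The following $(3,3)$-sparse pair, with $r=4$, is identifiable but not closable:
$$\operatorname{supp}X=\begin{pmatrix}1&0&0&0\\1&1&0&0\\1&1&1&0\\0&1&1&1\end{pmatrix},\qquad
\operatorname{supp}Y=\begin{pmatrix}0&0&1&1\\1&0&1&1\\0&1&1&0\\0&0&0&1\end{pmatrix}.$$

*Proof.* A nonempty stopping system is
$$U_1=\{2,3\}\times\{3,4\},\quad U_2=\{2,3,4\}\times\{3,4\},\quad U_3=\{3,4\}\times\{3\},\quad U_4=\{(4,4)\}.$$

Consider a solution. Row 1 of $M_1$, column 1 of $M_2$ and column 2 of $M_3$ meet no other support, so they vanish. By Lemma 2.1(3), these matrices have rank at most 1. Moreover, each row of $M_1$, and each column of $M_2$ and $M_3$, is zero or nowhere zero.

Suppose $M_2(4,3)\ne0$. Then $M_3(4,3)\neq0$, so $M_3(3,3)\ne0$. Also $M_2(2,3)\neq0$, so $M_1(2,3)\ne0$ and $M_1(2,4)\ne0$. The matrices $M_1$ and $-M_2$ agree at $(2,3)$, $(2,4)$ and $(3,4)$. They have rank 1 and are nonzero at $(2,4)$, so they also agree at $(3,3)$. This gives $M_3(3,3)=0$, a contradiction.

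Thus column 3 of $M_2$ vanishes, and the cell $(4,3)$ gives $M_3=0$. Column 3 of $M_1$ then vanishes, so $M_1=0$. The cell $(2,4)$ gives $M_2=0$, and finally $M_4=0$. ∎

When rows are edges and loops, we describe a solution by one row vector per edge, supported on the columns that contain both ends. This vector is a row of the matrix at one end, and its negative is a row at the other. A loop gives a zero row. Row signs do not affect admissibility, so we omit them.

Consider six indices $k,l,s,w,t,t'$, with loops at $s,t,t'$ and edges
$$a=ks,\quad b=kw,\quad c=kt,\qquad a'=ls,\quad b'=lw,\quad c'=lt'.$$
The columns are
$$B_1=\{k,l,s,w\},\quad B_2=\{k,l,s,w,t\},\quad B_3=\{k,l,s,t,t'\},\quad B_4=\{k,l,w,t,t'\}.$$
Let $\hat P$ be obtained by adding a column of type $\{w\}$. Let $\hat Q$ be obtained by adding a loop at $w$ instead. Both pairs are $(2,5)$-sparse, and in both a solution has
$$M_k=\begin{pmatrix}a_1&a_2&a_3&0\\b_1&b_2&0&b_4\\0&c_2&c_3&c_4\end{pmatrix},\qquad
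M_l=\begin{pmatrix}a'_1&a'_2&a'_3&0\\b'_1&b'_2&0&b'_4\\0&0&c'_3&c'_4\end{pmatrix}.$$

**Lemma 4.1.** In a solution for $\hat P$ or $\hat Q$, each of $M_k,M_l$ is zero or has no zero row. At least one of them is zero.

*Proof.* Every displayed row has a zero entry, so the first claim follows from Lemma 2.1(3).

Suppose both matrices are nonzero. The loops at $s,t,t'$ give $a_3,a'_1,c_2,c_3,c'_3\ne0$. Lemma 2.1(2), applied to the last two rows and columns 1 and 3, gives $b_1,b'_1\ne0$.

The first two columns of $M_l$ vanish in its last row. Hence $(a'_2,b'_2)=\lambda(a'_1,b'_1)$ for some $\lambda$. Each of $M_s,M_w$ has a zero row or column, so has rank at most 1. It follows that $(a_2,b_2)=\lambda(a_1,b_1)$. The first three columns of $M_k$ then have determinant $a_3b_1c_2\ne0$, a contradiction. ∎

**Proposition 4.2.** The $(2,5)$-sparse pair $\hat P$, with $r=6$, is identifiable but not closable.

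*Proof.* Let each $E_B$ contain all non-loop edges inside $B$. The sets in (3.1) are:

- $\emptyset,\{a\},\{b\},\{c\}$ at $k$;
- $\{a'\},\{b'\},\{c'\}$ at $l$;
- $\emptyset,\{b,b'\}$ at $w$;
- the loop alone at each of $s,t,t'$.

This is a nonempty stopping system.

In any solution, $M_w$ vanishes on the column $\{w\}$, so $b=0$ exactly when $b'=0$. Lemma 4.1 then gives $M_k=M_l=0$. Every edge meets $k$ or $l$, so the solution is zero. ∎

**Theorem 4.1.** Let $1\le p\le q\le r$. The following assertions are equivalent:

1. every identifiable $(p,q)$-sparse pair of inner dimension $r$ is closable;
2. $(p-1)(q-1)\le3$, or $r\le3$, or $p=2$ and $r\le5$.

*Proof.* Theorem 3.1 and Corollary 3.1 give $2\Rightarrow1$. If 2 fails, then either $p\ge3$ and $r\ge4$, or $p=2$, $q\ge5$ and $r\ge6$. Use Proposition 4.1 or 4.2 respectively, adding $1\times1$ supports on new rows and columns to reach dimension $r$. ∎

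## 4.2 Complexity of identifiability

A *gadget* is a pair of supports with some indices designated as *terminals*. Each terminal $t$ must belong to exactly two rows, one of type $\{t\}$. By Lemma 2.1(3), in a solution the other row of $M_t$ is zero (state 0) or nowhere zero (state 1). We also require that a solution with all terminals in state 0 be zero. The *relation* of a gadget is the set of state vectors of its solutions.

**Lemma 4.2.** $(\star)$ The $(3,3)$-sparse pairs and the $(2,5)$-sparse pairs each include:

1. a *copy* gadget, with relation $\{000,111\}$;
2. an *exclusion* gadget, with relation $\{00,10,01\}$;
3. a *choice* gadget, whose relation contains $000,110,101$ and none of $100,010,001$.

**Theorem 4.2.** Fix $p,q\ge1$. Deciding whether a $(p,q)$-sparse pair is identifiable takes polynomial time if $(p-1)(q-1)\le3$, and is coNP-hard otherwise.

*Proof.* The first claim follows from Theorem 3.1. For the second, it suffices by transposition to treat $(3,3)$ and $(2,5)$.

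*Linking gadgets.* Take a disjoint union of gadgets. To link terminals $t,t'$ of different gadgets, merge their rows of types $\{t\}$ and $\{t'\}$ into one row of type $\{t,t'\}$, and add a column of that type. Each terminal is linked at most once. This preserves both sparsity classes. In a solution, we now have
$$M_t=\begin{pmatrix}f&0\\0&z\end{pmatrix},\qquad M_{t'}=\begin{pmatrix}f'&0\\0&-z\end{pmatrix},$$
where $f,f'$ are row vectors and $z$ is a scalar.

By Lemma 2.1, $M_t$ is admissible exactly when it is zero, or $f$ is nowhere zero and $z\ne0$. Thus a link forces equal states and imposes no other constraint. The linked pair is non-identifiable exactly when some nonzero assignment of states satisfies all relations and agrees across all links.

*Reduction.* The following problem is NP-complete [7; 8, problem LO4]: given triples of variables, assign values in $\{0,1\}$ so that each triple has sum 1. We may assume that every variable occurs in a triple.

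Introduce a global unknown $g$. For each triple $(\xi_1,\xi_2,\xi_3)$, introduce a new unknown $\eta$ and the integer equations
$$g=\xi_1+\eta,\qquad \eta=\xi_2+\xi_3 .$$
Over $\{0,1\}$, the value $g=0$ forces every unknown to vanish. Hence the system has a nonzero solution exactly when the instance is satisfiable.

Represent each unknown by a linked chain of copy gadgets with enough free terminals. Enforce each equation $x=y+z$ by linking a choice gadget to the chains of $x,y,z$, and an exclusion gadget to those of $y,z$. The resulting pair is constructed in polynomial time. It is identifiable exactly when the instance is unsatisfiable. ∎

# Chapter 5. Conclusion

## 5.1 Open questions

Theorem 4.1 classifies whole classes of supports. It does not decide each individual pair in a class where the equivalence fails.

1. Is there a short description of the identifiable, non-closable pairs with $r=4$?
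2. What are the corresponding thresholds for positive factors, or for uniqueness at almost all factor values?

## 5.2 Synthesis

The characterization known for $r=2$ extends, with closability as the criterion, to every inner dimension when $(p-1)(q-1)\le3$. Without sparsity assumptions, it extends to $r=3$ and fails from $r=4$ onwards. Unless P = NP, closability is therefore a complete test in every class of $(p,q)$-sparse supports, with $r$ unbounded, that admits any polynomial-time test.

# Appendix A. Proofs

## A.1 Proof of Lemma 3.3

Choose a nonempty stopping system with the largest number of solid triangles. A solid triangle that shares an edge with $E_B$ is contained in $E_B$. We use two modifications, both of which leave a given column $B$ unchanged.

**Isolating $B$.** Suppose that, at each vertex of $B$, no other column has the same trace as $B$. Remove the edges of $E_B$ from all other columns.

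For $x\in B\cap B'$ and $B'\ne B$, condition (3.1) gave $Z_x(B')\subseteq D_x(B)$. After the change, $Z_x(B')=D_x(B)$. Thus (3.1) still holds. All triangles of $E_B$ become solid, and every solid triangle stays solid. By maximality, all triangles of $E_B$ were already solid.

**Making a triangle solid.** Let $T\subseteq E_B$ be a triangle. Give its three edges to every column containing its three vertices, and remove them from every other column. Only the vertices of $T$ are affected. Let $x$ be one of them, let $a,b$ be its edges in $T$, and put $O=Z_x(B)$.

- Suppose $D_x(B)=\{a,b\}$. A column with this trace contains the vertices of $T$ and keeps its trace. Every other column through $x$ had $Z_x\subseteq\{a,b\}$. The new sets $Z_x$ are therefore among $O,\emptyset,\{a,b\}$, and (3.1) holds at $x$.

- Suppose $D_x(B)=\{a,b,c\}$. Every other column through $x$ had $Z_x\subseteq\{a,b,c\}$. If it contains the vertices of $T$, it misses the fourth vertex of $B$, and its new set is $\{c\}$. Otherwise its new set is $\{a,b\}$ or $\{a,b,c\}$. So (3.1) holds at $x$ unless the last case occurs. In that case, the old set contained $c$ and one of $a,b$, and these two edges were twins.

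If $E_B$ contains no solid triangle, this modification creates one and destroys none, so it must violate (3.1). We have proved:

> $(\dagger)$ If $E_B$ contains no solid triangle, every triangle $T\subseteq E_B$ has a vertex of degree 3 in $E_B$ whose third edge is a twin of one of its two edges in $T$.

We now check the three properties.

1. If $E_B$ is $K_4$, all its traces have size 3, so $B$ can be isolated. Hence its four triangles are solid and its six edges are twins. By Lemma 3.2, no vertex of $B$ is constrained.

2. For a paw, the property is $(\dagger)$.

3. Let $E_B$ be a diamond with centres $k,l$ and other vertices $s,t$. Suppose neither triangle is solid. Then $B$ cannot be isolated, so some $B'\ne B$ has the same trace as $B$ at $s$ or $t$, say at $s$. Thus $ks,ls\in E_{B'}$, and $t\notin B'$.

   Apply $(\dagger)$ to the triangle $kls$. Up to exchanging $k$ and $l$, the edge $kt$ is a twin of $ks$ or $kl$. The column $B'$ excludes $ks$. So $kt$ and $kl$ are twins, and $kl\notin E_{B'}$. Now $kl$ and $lt$ both belong to $Z_l(B')$, so they are twins too. The triangle $klt$ is solid, a contradiction. ∎

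## A.2 Proof of Proposition 3.1

By Lemma 3.1, we may delete rows and columns of empty or repeated type, and use the setting of Section 3.2. Suppose that the pair is not closable, and take the stopping system of Lemma 3.3.

**Step 1: what must be constructed.** For each vertex $k$ and each trace $D$ at $k$, we choose a vector $\varphi_{k,D}\in\mathbb K^{I_k}$ with support $D$. For each column $B$ and each $k\in B$, we choose $f_B(k)\in\mathbb K^{I_k}$. We require that:

- **(P1)** for each $k$, the vectors $\varphi_{k,D}$ span a space of dimension at most 2;
- **(P2)** $f_B(k)$ is $\varphi_{k,D_k(B)}$ multiplied by a nonzero scalar;
- **(P3)** $f_B(k)$ and $f_B(l)$ have opposite entries on each edge $kl\in E_B$.

Let $M_k$ have the columns $f_B(k)$, $B\ni k$. These matrices sum to zero, have rank at most 2, and have the stopping system as their supports.

If $M_k$ has rank 1, then (S2) prevents it from having both a zero row and a zero column. If it has rank 2, there are two distinct nonempty traces at $k$. By (3.1) they cover $I_k$, so there is no zero row. An empty trace would force both to equal $I_k$, so there is no zero column either. By Lemma 2.1(4), $(M_k)$ is a nonzero solution.

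To *send $\alpha$* along an edge from $k$ to $l$ means to put $\alpha$ on that edge at $k$, and $-\alpha$ at $l$. All vectors $f_B$ below are built this way, so (P3) holds. For each solid triangle $T$, let $\gamma_T$ be obtained by sending 1 around $T$ in a fixed direction.

**Step 2: signs on solid triangles.** For each solid triangle $T=kls$, we choose signs $\varepsilon_k,\varepsilon_l,\varepsilon_s\in\{\pm1\}$, depending on $T$. We require the two centres of every diamond $E_B\supseteq T$ to have opposite signs.

This is possible unless all three pairs $\{k,l\},\{k,s\},\{l,s\}$ occur as centres. Suppose they do, with fourth vertices $t,x,y$ respectively. These vertices are distinct, since the columns are distinct. At $k$, the first diamond has trace $\{kl,ks,kt\}$, and the third has trace $\{kl,ks\}$. These traces differ and both miss the edge $kx$, contradicting (3.1).

**Step 3: the vectors $\varphi$.** On every trace of size 2, we will make the two entries opposite.

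At an unconstrained vertex, (P1) is automatic. Choose the vectors for its traces of size at most 2 now. Each of its traces of size 3 belongs to a single column, and its vector is left free until Step 4.

At a constrained vertex without twins, choose a plane in $\mathbb K^{I_k}$ on which any two coordinate forms are independent. When $|I_k|=3$, take the plane of vectors with sum zero. Every set of size at most 1 is the exact zero set of a vector in the plane, so all traces are realized. A trace of size 2 has opposite entries automatically if $|I_k|=3$, and by choice if $|I_k|=2$. No such trace occurs if $|I_k|=4$.

At a constrained vertex with twins $b,c$, use the notation of Lemma 3.2, and write $\mathbf 1_a$ for the basis vector of an edge $a$. Given a vector $\psi$ with support $\{b,c\}$, assign to the three traces the vectors
$$\mathbf 1_a,\quad \psi,\quad \mathbf 1_a+\psi\qquad\text{if }|I_k|=3,$$
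$$\mathbf 1_a-\mathbf 1_{a'},\quad \mathbf 1_a+\psi,\quad \mathbf 1_{a'}+\psi\qquad\text{if }|I_k|=4.$$
Then (P1) holds. Choose $\psi$ as follows.

- **(i)** If $b,c$ lie in a solid triangle $T$, which they determine, take $\psi=\varepsilon_k\gamma_T(k)$.
- **(ii)** Otherwise, if $|I_k|=4$, take $\psi=-\mathbf 1_b-\mathbf 1_c$.
- **(iii)** Otherwise, take $\psi=\pm(\mathbf 1_b-\mathbf 1_c)$. Only one column has trace $\{a,b,c\}$. If it is a paw whose triangle contains $a$, choose the sign so that the other triangle edge at $k$ receives $-1$.

**Step 4: the columns.** It remains to obtain (P2) for each column $B$. At an unconstrained vertex of degree 3 in $E_B$, we simply define $\varphi_{k,D_k(B)}=f_B(k)$.

*Forest.* Root each component. Moving away from the root, scale each local vector to match its parent edge. Where the local vector is free, use any vector with the required support.

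*Cycle.* Send 1 around the cycle. This matches every trace of size 2.

*$K_4$.* All four vertices are unconstrained. Send any nonzero value along each edge.

*Paw.* Sending a nonzero value around the triangle and another along the pendant edge matches the three vertices other than the centre $k$. It can also match $k$, provided that its local vector is free or has opposite entries on the two triangle edges.

Suppose $k$ is constrained. If the triangle is solid, rule (i) gives opposite entries. Otherwise, by Lemma 3.3, the twins at $k$ are the pendant edge and one triangle edge. They lie in no solid triangle, since such a triangle would be contained in the paw. Rule (ii) or (iii) therefore applies, and gives the entries $1,-1$ on the triangle edges.

*Diamond.* Let $k,l$ be the centres and $s,t$ the other vertices. Sending any three nonzero values from $k$ to $l$ along the paths $kl$, $ksl$ and $ktl$ matches $s$ and $t$. These values can be chosen to match either centre, which suffices if at most one centre is constrained.

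Suppose both are constrained. By Lemma 3.3, we may assume that $T=kls$ is solid, so rule (i) applies at $k$ and $l$. Take $\gamma_T$, and also send $\varepsilon_k$ along $ktl$. Since $\varepsilon_l=-\varepsilon_k$,
$$f_B(k)=\gamma_T(k)+\varepsilon_k\mathbf 1_{kt}=\varepsilon_k\varphi_{k,D_k(B)},\qquad
f_B(l)=\gamma_T(l)+\varepsilon_l\mathbf 1_{lt}=\varepsilon_l\varphi_{l,D_l(B)}.$$
This gives (P2) in every case. ∎

## A.3 Proof of Lemma 4.2

The admissibility of each explicit solution below follows from Lemma 2.1(4).

**Copy gadget, for both classes.** Take an index $v$ and terminals $t_1,t_2,t_3$. The row types are $\{t_i\}$ and $\{v,t_i\}$ for $i=1,2,3$. The column types are $\{v,t_1,t_2\}$ and $\{v,t_3\}$. The rows of $M_v$ are $(f_1,0),(f_2,0),(0,f_3)$, and terminal $t_i$ carries $-f_i$. By Lemma 2.1, $M_v$ is admissible exactly when the $f_i$ are all zero or all nonzero.

**Choice gadget for $(3,3)$.** Take terminals $x,y,z$, row types $\{x\},\{y\},\{z\},\{x,y,z\}$, and one column of type $\{x,y,z\}$. A solution is any triple of scalars with sum zero.

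**Exclusion gadget for $(3,3)$.** Take indices $s,w$ and terminals $t,t'$. The row types are the four singletons, $\{s,w,t\}$ and $\{s,w,t'\}$. The columns are
$$B_1=\{s,w\},\quad B_2=\{s,w,t\},\quad B_3=\{s,w,t'\},\quad B_4=\{s,t,t'\}.$$
By Lemma 2.1(3), the rows of each $M_k$ are multiples of one vector $y_k$ with support $J_k$. The row $\{s,w,t\}$ gives $\alpha y_s+\beta y_w+\gamma y_t=0$. Columns 1 and 4 show that $\alpha,\beta,\gamma$ are all zero or all nonzero. The same holds for the row $\{s,w,t'\}$, so state $00$ forces the zero solution.

Put $\rho_j=y_s(j)/y_w(j)$ for $j\le3$. State 1 at $t$ forces $\rho_1=\rho_3\ne\rho_2$. State 1 at $t'$ forces $\rho_1=\rho_2\ne\rho_3$. Thus $11$ is impossible. The identity
$$(1,1,1,1)-(1,2,1,0)+(0,1,0,-1)=0$$
in row $\{s,w,t\}$, with all other rows zero, realizes $10$. The state $01$ is symmetric.

**Exclusion gadget for $(2,5)$.** Take $\hat Q$ with terminals $t,t'$. By Lemma 4.1, state $11$ is impossible, and state $00$ forces the zero solution. State $10$ is realized by
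$$a=(1,2,1,0),\quad b=(1,1,0,1),\quad c=a-b,$$
with the other edges zero. State $01$ is realized by
$$a'=(1,1,1,0),\quad b'=(1,1,0,1),\quad c'=a'-b',$$
with the other edges zero.

**Choice gadget for $(2,5)$.** Take indices $k,l,w,s,o,x'$ and terminals $x,y,z$, with loops at $x,x',y,z$. The columns are
$$B_1=\{k,l,s,w,y\},\quad B_2=\{k,l,s,w,o\},\quad B_3=\{k,l,s,x,x'\},$$
$$B_4=\{k,w,o,x,z\},\quad B_5=\{l,w,o,x',z\}.$$
The edges, and the columns on which they may be nonzero, are as follows.

| Edge | $a=ks$ | $a'=ls$ | $b=kw$ | $b'=lw$ | $c=kx$ | $c'=lx'$ | $d=wo$ | $e=oz$ | $h=sy$ |
|---|---|---|---|---|---|---|---|---|---|
| Columns | 1,2,3 | 1,2,3 | 1,2,4 | 1,2,5 | 3,4 | 3,5 | 2,4,5 | 4,5 | 1 |

Every row of $M_k$, $M_l$ and $M_w$ has a forced zero entry. Hence each of these matrices is zero or has no zero row. Since $M_w$ shares $b$ with $M_k$ and $b'$ with $M_l$, either all three vanish or none does.

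If $x$ has state 0, all three vanish. Lemma 2.1(3) at $s$ and $o$ then gives $h=e=0$, so the solution is zero.

Suppose the state is $100$, so that $h=e=0$ and all other edges are nonzero. Lemma 2.1(3) at $s,o,x'$ shows that $a,a'$ are proportional, and that $a_1,a'_1,a_3,d_2,c'_3\ne0$. Rows $a,b$ and columns $3,4$ of $M_k$ give $b_4\neq0$. Rows $b',c'$ and columns $1,3$ of $M_l$ give $b'_1\ne0$.

In each of $M_k,M_l$, column 2 is a multiple of column 1, by Lemma 2.1(2). The two factors agree because $a,a'$ are proportional. Thus $(b_2,b'_2)=\lambda(b_1,b'_1)$ for some $\lambda$. Columns $1,2,4$ of $M_w$ then have determinant
$$\det\begin{pmatrix}b_1&\lambda b_1&b_4\\b'_1&\lambda b'_1&0\\0&d_2&d_4\end{pmatrix}=b_4b'_1d_2\ne0,$$
a contradiction.

Finally, for $\tau\in\{1,2\}$, put
$$a=(1,1,1,0,0),\quad a'=(\tau,1,1,0,0),\quad b=(1,1,0,1,0),\quad b'=(\tau,1,0,0,1),$$
$$c=a-b,\quad c'=a'-b',\quad d=\tau b-b',\quad e=(2-\tau)d,\quad h=a'-a.$$
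This is a solution with state $101$ when $\tau=1$, and with state $110$ when $\tau=2$. ∎

# References

[1] L. Zheng. *Identifiability in matrix sparse factorization.* Internship report, HAL hal-03176050.

[2] L. Zheng, E. Riccietti and R. Gribonval. *Identifiability in two-layer sparse matrix factorization.* arXiv:2110.01235, 2021.

[3] F. Király and R. Tomioka. *A combinatorial algebraic approach for the identifiability of low-rank matrix completion.* ICML, 2012. arXiv:1206.6470.

[4] C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke. *Finite-length analysis of low-density parity-check codes on the binary erasure channel.* IEEE Transactions on Information Theory 48, 2002.

[5] A. Berman, S. Friedland, L. Hogben, U. G. Rothblum and B. Shader. *Minimum rank of matrices described by a graph or pattern over the rational, real and complex numbers.* Electronic Journal of Combinatorics 15, R25, 2008.

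[6] Q.-T. Le, E. Riccietti and R. Gribonval. *Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support.* SIAM Journal on Matrix Analysis and Applications 44, 2023.

[7] T. J. Schaefer. *The complexity of satisfiability problems.* STOC, 1978.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
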